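# Concept Drift Detection Through Fingerprints: The Optimal Trade-off Between Memory and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A drift detector compares new data with something it has kept from the past. We determine how much must be kept in order to flag every change of size $\varepsilon$ in the risk of some hypothesis, while ignoring changes that leave the risks intact. Consider $2^k$ hypotheses, a bounded loss, $d$-bit examples and a detection delay $m$, and let $m^*=kd/\varepsilon^4$. Once $m$ exceeds a constant multiple of $m^*$, two bits suffice, given a data-independent random seed. For shorter delays, down to order $k/\varepsilon^2$, the worst-case requirement is $\Theta(km^*/m)$ bits. The necessary memory thus decreases from the size of a raw window to the size of one hypothesis, and then collapses to a constant. The detectors resample from a stable surrogate of the data, and they allow the distribution to vary within each window.

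## 1. Introduction

A deployed predictor often outlives its training data. The data may be too large to keep, may have to be deleted, or may stay at a different site. We would still like to know when the prediction problem has changed, so some record of the past has to be retained.

Harel, Crammer, El-Yaniv and Mannor (2014) argued that change should be measured relative to a hypothesis class. A change of distribution that does not affect prediction should raise no alarm, and the cost of detection should be governed by the class. Their detector applies to any bounded loss and to examples that are not identically distributed. It retains the entire training window, which it reshuffles at every test, and they left an online version for future work. This raises the question of whether class-relative detection needs the old data at all.

One could keep only the trained predictor and its error. Suppose, however, that a new header field becomes a reliable sign of spam. The error of the deployed spam filter may stay the same, although another filter in the class is now much better. To notice every such event, the record of the past must in some way account for the risks of all the hypotheses.

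We find the optimal size of this record. Let the class have $2^k$ members, let an example occupy $d$ bits, and let the test window have length $m$, which is the detection delay. Put $m^*=kd/\varepsilon^4$. Provided that $k$ and $d$ are each at least logarithmic in the other and in $1/\varepsilon$, the number of bits needed for the hardest class is

$$
\begin{cases}
\Theta(k\,m^*/m), & Ck/\varepsilon^2\le m\le c\,m^*,\\[2pt]
\text{at most } 2, & m\ge C\,m^*.
\end{cases}
$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between statements.

When $m$ is of order $k/\varepsilon^2$, the length needed to estimate all the risks, the bound is of order $md$. Keeping raw examples is then optimal. A delay longer by a factor of order $d/\varepsilon^2$ makes two bits enough, for every class and every bounded loss. The transition is abrupt: in the worst case, $ck$ bits shorten the delay by only a constant factor compared with two bits.

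Our detectors fit a high-entropy distribution to the empirical risks of a window and resample from it. We prove that this fit is stable in Kullback–Leibler divergence. Two long windows with the same true risks therefore tend to produce the *same* resample, even if they have no example in common, and it is enough to store a hash of that resample.

### 1.1. Related Work

Error-based detectors (Gama et al., 2004) and adaptive windowing (Bifet & Gavaldà, 2007) use little memory, but they follow a single statistic. Kifer et al. (2004) detect changes with respect to a class of sets by storing a reference window. Storing enough examples to estimate all the risks costs $O(kd/\varepsilon^2)$ bits.

The closest work is that of Andoni et al. (2019) on two-party closeness testing. For total variation distance and i.i.d. samples on a domain $\mathcal Z$, they show that $\tilde O(|\mathcal Z|^2/(m^2\varepsilon^4)+1)$ bits of communication suffice, and that this is nearly tight for constant $\varepsilon$. Their messages become very short when $m$ reaches $|\mathcal Z|=2^d$. Diakonikolas et al. (2019) study the same distance under memory constraints. These results do not treat a general hypothesis class, or a null hypothesis that permits irrelevant changes.

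A short summary can also be assembled from known tools. Private multiplicative weights (Hardt & Rothblum, 2010) estimates all the risks from $\tilde O(k\sqrt d/\varepsilon^2)$ examples. Private algorithms can be made replicable at a roughly quadratic cost (Bun et al., 2023), and a replicable output can be hashed. This route needs windows of length about $k^2d/\varepsilon^4$, and it controls false alarms only for identical distributions. Our delay is shorter by a factor of $k$, is optimal, and holds under equality of risks alone.

Several ingredients are borrowed. The surrogate is a regularized maximum-entropy estimate (Dudík et al., 2007), and related saddle-point problems appear in private data synthesis (González et al., 2024). We use correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007) and a one-message form of the protocol of Braverman & Rao (2011). The lower bound draws on the direct-sum method of Bar-Yossef et al. (2004), on factorization norms (Linial & Shraibman, 2009), and on the relation between information and discrepancy (Braverman & Weinstein, 2012). Its random class is in the spirit of soft covering (Wyner, 1975), and its block and Hadamard layout resembles constructions used in privacy lower bounds (Bun et al., 2014; Lyu & Talwar, 2024).

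## 2. Detection Scheme

Let $|\mathcal Z|\le 2^d$ and $|\mathcal H|\le 2^k$ with $k,d\ge1$, and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. The stream consists of independent examples $z_t\sim\mathcal D_t$, where the $\mathcal D_t$ are arbitrary. For a distribution $P$ and a window $I$, write

$$
R_P(h)=\mathbb E_{z\sim P}\,\ell(h,z),\qquad R_I(h)=\frac1{|I|}\sum_{t\in I}R_{\mathcal D_t}(h),\qquad \hat R_I(h)=\frac1{|I|}\sum_{t\in I}\ell(h,z_t).
$$

A training window $I$ is followed by a test window $J$, with $|I|\ge|J|=m$. For $0<\varepsilon\le1$ and a tolerance $0\le\Delta\le m^{-1/2}$, the null and alternative hypotheses are

$$
\mathcal H_0:\ \max_{h\in\mathcal H}|R_I(h)-R_J(h)|\le\Delta,\qquad
\mathcal H_1:\ \max_{h\in\mathcal H}|R_I(h)-R_J(h)|\ge\varepsilon. \tag{1}
$$

Harel et al. state such hypotheses for the trained predictor. Here they range over the class.

**Definition 1** ($b$-bit detector). *A $b$-bit detector maps the training window to a summary $M\in\{0,1\}^b$, and decides from $M$ and the test window whether to raise an alarm. Both steps may read a random seed that is independent of the stream. The detector is correct if it errs with probability at most $1/3$ on every stream satisfying $\mathcal H_0$ or $\mathcal H_1$.*

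Only what is retained about the past is charged. The workspace used to process the current window is not.

Let $\mathcal F$ be the family of functions $\pm\ell(h,\cdot)$, indexed by $\mathcal H\times\{\pm\}$. The *profile* of a distribution $Q$ is the vector $r(Q)=(\mathbb E_Qf)_{f\in\mathcal F}$.

**Definition 2** (Surrogate). *Let $\lambda=32d/\varepsilon$ and $\beta=64k/\varepsilon$. For $u\in\mathbb R^{\mathcal F}$, let $Q_u$ be the distribution on $\mathcal Z$ that minimizes*

$$
\frac1\lambda\mathrm{KL}(Q\,\|\,\mathrm{uniform})+\frac1\beta\ln\sum_{f\in\mathcal F}e^{\beta(r(Q)_f-u_f)}. \tag{2}
$$

*The surrogate $Q_I$ of a window is $Q_u$, where $u$ is the profile of the window's empirical distribution.*

The next theorem underlies all our detectors. All proofs are in the supplementary material.

**Theorem 3** (Accuracy and stability). *Every window satisfies $\max_h|R_{Q_I}(h)-\hat R_I(h)|\le\varepsilon/16$. Under $\mathcal H_0$, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

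$$
\mathrm{KL}(Q_I\|Q_J)\le\kappa\ln(2/\alpha),\qquad \kappa=\frac{C_0\,kd}{\varepsilon^2m},
$$

*where $C_0$ is an absolute constant.*

### 2.1. Abrupt change

We resample $s$ examples at a time, using the seed. Let $\Omega=\mathcal Z^s$. The seed lists independent uniform points $(x_i,t_i)\in\Omega\times[0,1]$ for $i=1,2,\dots$, and gives each index an independent uniform $b$-bit *tag*. For a distribution $p$ on $\Omega$, let

$$
i(p)=\min\{i: t_i<p(x_i)\}.
$$

Then $x_{i(p)}$ has law $p$, and nearby distributions tend to select the same index.

```
Algorithm 1: Fingerprint Detection Scheme
Parameters: s = ⌈20/ε²⌉, b = 2.
Summary: store the tag of i(Q_I^s).
Test:    alarm if the tag of i(Q_J^s) differs from the stored tag.
```

**Theorem 4** (Detection with two bits). *If $m\ge Cm^*$, Algorithm 1 is correct for every class and every bounded loss.*

We comment on the quantities involved.

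1. The training window may be arbitrarily long. Neither the summary nor the delay grows with it.
2. A tolerance $\Delta>m^{-1/2}$ can be accommodated by replacing $m$ with $\Delta^{-2}$ in all our upper bounds. Their proofs use only $|I|,|J|\ge m$ and $\Delta\le m^{-1/2}$.
3. The seed need not be stored in full. By the sampling argument of Newman (1991), it can be drawn from a fixed list of $O(d|I|)$ seeds, at a cost of $O(\log(d|I|))$ further bits.
4. Infinite classes can be handled through nets. Consider linear predictors of $L_1$ norm at most one, a bounded 1-Lipschitz loss, binary labels, and documents that are sets of at most $n$ words from a dictionary of size $N$. Rounding the weights toward zero to multiples of $\varepsilon/(4n)$ preserves half of any gap of size $\varepsilon$. This gives $k=O(n\log N/\varepsilon)$ and $d=O(n\log N)$, so two bits suffice at delay $O(n^2\log^2N/\varepsilon^5)$.

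### 2.2. Gradual drift

A slow drift may be invisible between adjacent windows. We therefore keep the summary of $I$ and compare it with successive windows $J_1,\dots,J_T$ of length $m$. To control the error over all the comparisons, we run independent copies of Algorithm 1 and raise an alarm when most of them do.

**Theorem 5** (Detection of slow gradual change). *Let $\delta\in(0,1)$ and $m\ge Cm^*\ln(2T/\delta)$. With $O(\ln(2T/\delta))$ bits, and with probability at least $1-\delta$, this scheme is silent at every window that satisfies $\mathcal H_0$ relative to $I$, and raises an alarm at every window that satisfies $\mathcal H_1$.*

## 3. Test Procedure for Short Windows

When $m<m^*$, the two surrogates need not select the same resample. The new surrogate is nevertheless a good guess for the old one. It determines a list of candidate resamples, and a longer tag identifies the right one within the list.

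```
Algorithm 2: List Detection Scheme
Parameters: s = ⌈1000k/ε²⌉, t = 100(6sκ + 1), b = ⌈(t + ln 500)/ln 2⌉.
Summary: store the tag of i(Q_I^s).
Test:    list the indices i ≤ 5|Ω| for which
           (i)  t_i < exp(t) · Q_J^s(x_i), and
           (ii) the empirical risks of every h on x_i and on J
                differ by at most ε/2.
         alarm if no listed index carries the stored tag.
```

**Theorem 6** (Detection with short windows). *If $m\ge1000k/\varepsilon^2$, Algorithm 2 is correct for every class and every bounded loss, and it uses $b=O(1+km^*/m)$ bits.*

## 4. Lower Bounds

Near $m=m^*$, Algorithm 2 uses about $k$ bits while Algorithm 1 uses two. The next theorem shows that this jump belongs to the problem itself, and that both algorithms are optimal.

**Theorem 7** (Optimality). *Let $\varepsilon\le1/60$, $k\ge C\ln(d/\varepsilon)$ and $d\ge C\ln(k/\varepsilon)$. There is a prediction problem with $|\mathcal H|\le2^k$ and $|\mathcal Z|\le2^d$ for which the following hold, for every $|I|\ge m$ and already for $\Delta=0$.*

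*(a) If $k/\varepsilon^2\le m\le cm^*$, every correct detector has $b\ge c\,k\,m^*/m$.*

*(b) If $(k/\varepsilon^2)\ln(k/\varepsilon)\le m\le cm^*$, then $b\ge c\,m^*/m$, even if the detector need only be correct when each window is i.i.d.*

*In both parts, false alarms need only be controlled on i.i.d. streams.*

Part (a) matches Theorem 6 in all four parameters. Its drifting streams have an i.i.d. training window, and a test window whose distributions $\mathcal D_t$ are point masses. Part (b) shows that the delay in Theorem 4 remains optimal without such variation.

One can also impose the $\eta$-permitted variations of Harel et al., meaning that each risk varies by at most $\eta$ within a window. Replace each example by a fixed one, independently with probability $1-\eta$. This enforces the restriction and multiplies all gaps by $\eta$, so part (a) applies with $\varepsilon/\eta$ in place of $\varepsilon$.

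The proof is based on overfitting. In a stationary stream, a predictor fitted to the sampling noise has different empirical risks on the two windows. This is harmless as long as that predictor lies outside the class. We build the class from a random sample of such predictors, and show that it takes order $k$ bits of information to tell a member from a non-member. The construction contains order $m^*/m$ independent copies of this problem, and their costs add.

## 5. Discussion

We have determined how much of the past a class-relative drift detector must retain in the worst case. At the shortest delays it needs as many bits as a raw window, which supports the retention of data in resampling schemes. At delay of order $kd/\varepsilon^4$ the data can be replaced by a constant-size fingerprint, and changes that preserve the risks are still ignored.

The results are information-theoretic. The program (2) is convex but ranges over the whole domain, and the resampling step as written takes exponential time. Small workspace is impossible in general: for parities, Garg et al. (2020) show that distinguishing distributions takes quadratic memory or exponentially many examples.

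Two questions remain. One is to find efficient fingerprints for structured classes. The other is the exact memory requirement below $m^*$ when each window is i.i.d., where Theorems 6 and 7(b) differ by a factor of $k$.

---

# Supplementary Material

## A. Standard Facts

Divergences and mutual information are measured in nats.

**(F1)** For densities $p,q$ and $t>0$,
$$\mathbb P_p[\ln(p/q)>t]\le(\mathrm{KL}(p\|q)+1)/t.$$
Indeed, the negative part of $\ln(p/q)$ is at most $q/p$ and so has mean at most one. Now apply Markov's inequality to the positive part.

**(F2)** If $p$ is a probability vector and $\sum_fp_fe^{v_f^2/K^2}\le2$, then every probability vector $q$ satisfies
$$|\langle q-p,v\rangle|\le CK\sqrt{\mathrm{KL}(q\|p)}.$$
This is the Donsker–Varadhan inequality combined with the moment generating function bound for centered sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

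**(F3)** Let $\|\cdot\|_p$ be the Schatten norm, $p\ge2$. Independent mean-zero random operators $X_i$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|_p^2\le Cp\sum_i\mathbb E\|X_i\|_p^2$$
(Tomczak-Jaegermann, 1974; Ball et al., 1994).

**(F4)** In the sampling rule of Section 2.1, $x_{i(p)}\sim p$, the index $i(p)$ is geometric with mean $|\Omega|$, and
$$
\mathbb P[i(p)=i(q)]=\frac{\sum_x\min(p(x),q(x))}{\sum_x\max(p(x),q(x))}=\frac{1-\mathrm{TV}(p,q)}{1+\mathrm{TV}(p,q)}.
$$
For the last identity, consider the first point that falls under $\max(p,q)$.

## B. Proof of Theorem 3

**Accuracy.** Let $u=r(P)$ for a distribution $P$. The objective (2) at $Q$ is at least $\max_f(r(Q)_f-u_f)$, which equals $\|r(Q)-u\|_\infty$ because $\mathcal F$ is symmetric. At $Q=P$ the objective is at most $d/\lambda+(k+1)/\beta\le\varepsilon/16$. Hence $\|r(Q_u)-u\|_\infty\le\varepsilon/16$.

**An identity.** The objective is strictly convex. Its minimizer $Q=Q_u$ has full support, since entropy has infinite slope at the boundary. Define the probability vector $w$ by $w_f\propto e^{\beta(r(Q)_f-u_f)}$. The first-order condition and the definition of $w$ give

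$$
\ln Q(z)=-\lambda\sum_fw_ff(z)+\text{const},\qquad \ln w_f=\beta(r(Q)_f-u_f)+\text{const}.
$$

Let $(Q',w')$ correspond to another vector $u'$. Write $\mathsf J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\langle p-q,\ln p-\ln q\rangle$. Then

$$
\begin{aligned}
\mathsf J(Q,Q')&=-\lambda\langle w-w',r(Q)-r(Q')\rangle,\\
\mathsf J(w,w')&=\beta\langle w-w',r(Q)-r(Q')-u+u'\rangle.
\end{aligned}
$$

Therefore

$$
\frac{\mathsf J(Q,Q')}\lambda+\frac{\mathsf J(w,w')}\beta=\langle w-w',u'-u\rangle. \tag{3}
$$

**Stability.** Let $u^*$ be the profile of $|I|^{-1}\sum_{t\in I}\mathcal D_t$, and let $w^*$ be its weight vector. Both are deterministic. Write the empirical profiles of $I$ and $J$ as $u=u^*+v$ and $u'=u^*+v'$, with weight vectors $w$ and $w'$.

Let $X$ be a coordinate of $v$ or $v'$ minus its mean. Hoeffding's inequality gives $\mathbb P[|X|>t]\le2e^{-2mt^2}$, so $\mathbb Ee^{mX^2}\le3$. Under $\mathcal H_0$ we have $\mathbb Ev_f=0$ and $|\mathbb Ev_f'|\le m^{-1/2}$. Consequently

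$$
\mathbb E\sum_fw_f^*\left(e^{mv_f^2/2}+e^{m(v_f')^2/2}\right)\le3+3e<12.
$$

With probability at least $1-\alpha$ the sum is at most $12/\alpha$. On this event, Jensen's inequality shows that both $v$ and $v'$ satisfy the condition of (F2) with $p=w^*$ and $K^2=2\log_2(12/\alpha)/m$. Thus, with $\sigma^2=C\ln(2/\alpha)/m$,

$$
|\langle q-w^*,v\rangle|,\ |\langle q-w^*,v'\rangle|\le\sigma\sqrt{\mathrm{KL}(q\|w^*)}\qquad\text{for all }q. \tag{4}
$$

Apply (3) to the pair $(u,u^*)$ and use (4). This gives $\mathrm{KL}(w\|w^*)\le\beta\sigma\sqrt{\mathrm{KL}(w\|w^*)}$, that is, $\sqrt{\mathrm{KL}(w\|w^*)}\le\beta\sigma$. The same bound holds for $w'$.

Finally, apply (3) to $(u,u')$. Its right side is $\langle(w-w^*)-(w'-w^*),v'-v\rangle$, a sum of four terms that are each at most $\beta\sigma^2$ by (4). Hence

$$
\mathrm{KL}(Q_I\|Q_J)\le4\lambda\beta\sigma^2\le\kappa\ln(2/\alpha).\qquad\blacksquare
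$$

## C. Proofs of Theorems 4, 5 and 6

**Theorems 4 and 5.** Let $m\ge Cm^*\ln(2/\alpha)$. We show that, outside a data event of probability $\alpha$, the conditional probability that the two tags differ is at most $0.2$ under $\mathcal H_0$ and at least $0.74$ under $\mathcal H_1$.

Under $\mathcal H_0$, Theorem 3 and Pinsker's inequality give
$$\mathrm{TV}(Q_I^s,Q_J^s)\le\sqrt{s\kappa\ln(2/\alpha)/2}\le0.1.$$
By (F4), the indices differ with probability at most $0.2$.

Under $\mathcal H_1$, fix an $h$ whose risks differ by at least $\varepsilon$. Except with probability $4e^{-m\varepsilon^2/128}\le\alpha$, both of its empirical risks are within $\varepsilon/16$ of their means. Then $|R_{Q_I}(h)-R_{Q_J}(h)|\ge3\varepsilon/4$ by Theorem 3. Thresholding the loss of $h$ on the resample at the midpoint gives
$$1-\mathrm{TV}(Q_I^s,Q_J^s)\le2e^{-2s(3\varepsilon/8)^2}\le0.01.$$
So the indices agree with probability at most $0.01$. Distinct indices have equal tags with probability $1/4$.

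Taking $\alpha=0.01$ proves Theorem 4, with error at most $0.27$. For Theorem 5, take $\alpha=\delta/(2T)$. Given the data, the copies are independent, so a majority of $C\ln(2T/\delta)$ copies errs with probability at most $\delta/(2T)$ outside the exceptional event. A union bound over the windows completes the proof. $\blacksquare$

**Theorem 6.** Put $p=Q_I^s$, $q=Q_J^s$ and $i=i(p)$. By Hoeffding's inequality and a union bound, with probability at least $0.98$ the empirical risks on $I$, $J$ and $x_i$ are uniformly within $\varepsilon/16$ of $R_I$, $R_J$ and $R_{Q_I}$, respectively. On this event, Theorem 3 gives

$$
\left|\big(\hat R_{x_i}(h)-\hat R_J(h)\big)-\big(R_I(h)-R_J(h)\big)\right|\le\varepsilon/4\quad\text{for all }h.
$$

Since $\Delta\le\varepsilon/4$, the index $i$ satisfies condition (ii) under $\mathcal H_0$ and violates it under $\mathcal H_1$.

Under $\mathcal H_0$, we have $\mathrm{KL}(p\|q)\le6s\kappa$ with probability at least $0.99$. In that case (F1) gives $p(x_i)\le e^tq(x_i)$ with probability at least $0.99$, which implies condition (i). Also $\mathbb P[i>5|\Omega|]\le e^{-5}$. Thus $i$ is listed, and there is no alarm, with probability at least $0.95$.

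Under $\mathcal H_1$, the index $i$ is unlisted with probability at least $0.98$. The list does not depend on the tags, and its expected size is at most $5e^t$. So another listed index carries the stored tag with probability at most $5e^t2^{-b}\le0.01$.

Finally, $b=O(1+s\kappa)=O(1+km^*/m)$. $\blacksquare$

## D. Proof of Theorem 7

We prove both parts together. Auxiliary notation in this section is local to it. The assumptions make $k$ and $d$ larger than any required absolute constant.

### D.1. Parameters

Let $\zeta=1/200$ and $c_0=10^{-9}$. Let $B$ and $D$ be the largest powers of two not exceeding $c_0k/\varepsilon^2$ and $d/2$, respectively. An example consists of a *cell* in $[B]$ and a vector $y\in\{\pm1\}^D$. Thus $|\mathcal Z|=B2^D\le2^d$.

Fix $m$ in the stated range, so that $m\ge B$. Put

$$
r=\left\lceil\frac m{\zeta B}\right\rceil,\qquad \tau=\frac\rho r,\qquad
\rho=\begin{cases}1/2&\text{in part (a)},\\ e^{-5}/50&\text{in part (b)}.\end{cases}
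$$

Choose powers of two $W$ and $n$, at least one of which equals 1, such that

$$
x:=\sqrt{\frac{\tau n}{2W}}\in[30\varepsilon,60\varepsilon].
$$

In particular $x\le1$. If $W>1$, then $W=\tau/(2x^2)\le\varepsilon^{-2}\le B$. Moreover $n/W=2x^2r/\rho\le Cdm/m^*$, so $n\le D$ when $m\le cm^*$.

We may therefore index the cells by pairs $(g,w)\in[G]\times[W]$, where $G=B/W$, and call $g$ the *group* of the cell. Split $[D]$ into bundles of $n$ coordinates. Let $\chi_1,\dots,\chi_W$ be the rows of a Hadamard matrix of order $W$. A *block* is a pair $l=(a,A)$ of a row index $a$ and a bundle $A$. The number of blocks $L$ and the dimension $N=Gn$ satisfy

$$
c\,\frac{m^*}m\le L=\frac{WD}n\le\frac d{\varepsilon^2},\qquad N\tau=2x^2B\le7200c_0k. \tag{5}
$$

### D.2. The stationary experiment

For $\theta\in\mathbb R^{B\times D}$, let $P_\theta$ choose a uniform cell, add standard Gaussian noise to that row of $\theta$, and output the cell together with the signs of the result.

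Given arrays $\theta,V\in\mathbb R^{B\times D}$, generate a stream as follows.

1. Draw the $m$ cells of the test window independently and uniformly. Call a cell *crowded* if it occurs more than $r$ times. Draw an independent standard Gaussian array $\theta^\circ$. Let $\theta'$ equal $\theta^\circ$ on crowded cells and $\theta$ elsewhere.
2. Draw the training window i.i.d. from $P_{\theta'}$.
3. Draw independent standard Gaussian arrays $E^1,\dots,E^r$ with average $\bar E$, and put $X^i=V+E^i-\bar E$. The $i$th occurrence of an uncrowded cell receives the signs of its row of $X^i$. Each occurrence of a crowded cell receives the signs of its row of $\theta^\circ$ plus fresh standard Gaussian noise.

In the *stationary experiment* $\mathbb P_0$, the array $\theta$ is standard Gaussian and $V=\theta+\Gamma/\sqrt r$, with $\Gamma$ an independent standard Gaussian array. The arrays $X^i-\theta$ are then independent standard Gaussians, independent of $\theta$. Also $\theta'$ is independent of the cell sequence. Given $\theta'$, the whole stream is therefore i.i.d. from $P_{\theta'}$, and so

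$$
\mathbb P_0[\text{no alarm}]\ge2/3. \tag{6}
$$

For a block $l=(a,A)$, define $U_l\in\mathbb R^N$ by

$$
(U_l)_{g,j}=W^{-1/2}\sum_w\chi_a(w)\,\theta_{(g,w),j},\qquad g\in[G],\ j\in A,
$$

and define $V_l$ from $V$ in the same way. This is an orthogonal change of coordinates. Under $\mathbb P_0$ the pairs $(U_l,V_l)$ are independent. Each has the law $\mu_0$ of a standard Gaussian vector and its sum with independent Gaussian noise of variance $1/r$.

### D.3. Planting a hypothesis

For a block $l=(a,A)$ and $\xi\in\mathbb R^N$, let $h_{l,\xi}$ be a hypothesis with loss $(1+\varphi)/2$, where

$$
\varphi\big((g,w),y\big)=\chi_a(w)\sin\Big(n^{-1/2}\sum_{j\in A}\xi_{g,j}\,y_j\Big).
$$

The *planted experiment* changes block $l$ only. Take independent standard Gaussian vectors $U_l,\xi,\Gamma_l$, and set

$$
\begin{aligned}
\text{(a)}\quad&V_l=U_l+\sqrt\tau\,\xi+\sqrt\tau\,\Gamma_l,\\
\text{(b)}\quad&V_l=U_l^++\Gamma_l/\sqrt r,\qquad U_l^+=\sqrt{1-\tau}\,U_l+\sqrt\tau\,\xi.
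\end{aligned} \tag{7}
$$

In part (a) we have $2\tau=1/r$, so $(U_l,V_l)$ still has law $\mu_0$. In part (b), let $\theta^+$ be $\theta$ with $U_l$ replaced by $U_l^+$. This is a standard Gaussian array, and the $X^i$ equal $\theta^+$ plus independent standard Gaussian noise.

With $h=h_{l,\xi}$, let $\mathcal E$ be the event

$$
\text{(a)}\quad\hat R_J(h)-R_{P_{\theta'}}(h)\ge\varepsilon,\qquad\qquad
\text{(b)}\quad R_{P_{\theta^+}}(h)-R_{P_\theta}(h)\ge\varepsilon.
$$

**Lemma 8.** *In the planted experiment, $\mathcal E$ fails with probability at most $4\zeta$.*

*Proof.* We first compute means. In both parts, $Z_j=\chi_a(w)X^i_{(g,w),j}/\sqrt2$ is standard Gaussian, and its correlation with $\xi_{g,j}$ is $\gamma=\sqrt{\tau/(2W)}$. These pairs are independent over $j\in A$. Hence

$$
n^{-1/2}\sum_{j\in A}\xi_{g,j}\,\mathrm{sign}(Z_j)=xY+\sqrt{1-\gamma^2}\,Z',
$$

where $Y=n^{-1}\sum_j|Z_j|$ and $Z'$ is an independent standard Gaussian. We have $\mathbb EY=\sqrt{2/\pi}$ and $\mathbb EY^3\le2\sqrt{2/\pi}$. Since $\sin t\ge t-t^3/6$ for $t\ge0$, the mean of $\varphi$ on an example from an uncrowded cell is

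$$
e^{-(1-\gamma^2)/2}\,\mathbb E\sin(xY)\ge e^{-1/2}\sqrt{2/\pi}\;x\,(1-x^2/3)\ge0.3x.
$$

The same calculation applies to a draw from $P_{\theta^+}$. By symmetry and independence from $\xi$, the mean is zero on crowded cells and on draws from $P_\theta$ or $P_{\theta'}$.

We next bound variances, conditionally on the cell sequence. Each average of $\varphi$ that occurs in $\mathcal E$ has the form $\sum_{g,w}\pi_{g,w}\bar\varphi_{g,w}$. Here $\bar\varphi_{g,w}$ is an average within a cell, and $\pi_{g,w}$ is either $1/B$ or the frequency of that cell in $J$. Different groups contribute independently. We claim that the contribution of group $g$ has second moment at most $\sum_w\pi_{g,w}^2$.

If $W=1$, this follows from $|\varphi|\le1$. Otherwise $n=1$, say $A=\{j\}$, and the contribution is

$$
\sin(\xi_{g,j})\sum_w\pi_{g,w}\,\chi_a(w)\,\bar y_{g,w},
$$

where $\bar y_{g,w}\in[-1,1]$ is the average of $y_j$ within the cell. Bound the sine by one in absolute value. When we do not condition on $\xi$, the $\bar y_{g,w}$ are independent and symmetric, which proves the claim.

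The variance is therefore at most $\sum\pi_{g,w}^2$, whose expectation is at most $1/m+1/B\le2/B$. By Chebyshev's inequality, each average deviates from its conditional mean by more than $\varepsilon$ with probability at most $2/(B\varepsilon^2)\le\zeta$.

A given test example lies in a crowded cell with probability at most $m/(Br)\le\zeta$. So at least half of the test examples lie in uncrowded cells, except with probability $2\zeta$. Outside these events, the two averages of $\varphi$ differ by at least $0.15x-2\varepsilon\ge2\varepsilon$. This implies $\mathcal E$. $\square$

### D.4. Choosing the class

Call $\Phi:\mathbb R^N\times\mathbb R^N\to[0,1]$ *$t$-factored* if $\Phi(u,v)=\langle\psi(u),\psi'(v)\rangle$ for measurable maps into a separable Hilbert space with $\|\psi\|\le1$ and $\|\psi'\|\le e^{t/2}$. Let $K=\lfloor2^{k/2}\rfloor$. Put $\sigma=e^{-k/10}$ in part (a) and $\sigma=e^{-k/10}+2\rho$ in part (b).

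**Lemma 9.** *For each block there are vectors $\xi_1,\dots,\xi_K$ with the following property. If $\xi$ in (7) is drawn uniformly from this list, then $\mathcal E$ fails with probability at most $12\zeta$, and the resulting law $\mu_1$ of $(U_l,V_l)$ satisfies*

$$
\mathbb E_{\mu_1}\Phi\ge\mathbb E_{\mu_0}\Phi-2\zeta-e^{t/2}\sigma
$$

*for every $t>0$ and every $t$-factored $\Phi$.*

*Proof.* Drop the subscript $l$, and first let $\xi$ be Gaussian. Let $\mu_U,\mu_V$ be the marginals of $U,V$, which are the same as under $\mu_0$. Let $p_\xi(u,v)$ be the density of $(U,V)$ given $\xi$ with respect to $\mu_U\otimes\mu_V$. Its integral over $v$ is 1, since $U$ is independent of $\xi$. Denote its integral over $u$ by $p_\xi(v)$.

The Gaussian formula for mutual information gives

$$
\mathbb E\ln p_\xi(V)=-\frac N2\ln\Big(1-\frac\tau{1+1/r}\Big)\le N\tau,\qquad
\mathbb E\ln p_\xi(U,V)\le\frac N2\ln(4r).
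$$

For the second bound, each coordinate of $V$ has variance at most 2, and conditional variance at least $1/(2r)$ given $(U,\xi)$.

Set $t_1=(N\tau+1)/\zeta$ and $t_2=(N\ln(4r)+1)/\zeta$. By (F1), the event

$$
\mathcal G=\{p_\xi(V)\le e^{t_1},\ p_\xi(U,V)\le e^{t_2}\}
$$

fails with probability at most $2\zeta$. By (5), $t_1\le k/100$. Also $t_2$ is at most a fixed polynomial in $kd/\varepsilon$, so $t_2\le e^{k/100}$.

Let $T_\xi:L^2(\mu_V)\to L^2(\mu_U)$ be the integral operator with kernel $p_\xi1_{\mathcal G}$. Its row integrals are at most 1 and its column integrals are at most $e^{t_1}$, so Schur's test gives $\|T_\xi\|_{\rm op}\le e^{t_1/2}$. Its squared Hilbert–Schmidt norm is at most $e^{t_2}$. Therefore its Schatten norm of order $t_2$ satisfies

$$
\|T_\xi\|_{t_2}\le\|T_\xi\|_{\rm op}^{1-2/t_2}\,\|T_\xi\|_2^{2/t_2}\le e^{1+t_1/2}.
$$

Draw $\xi_1,\dots,\xi_K$ independently from the standard Gaussian law, and put $\bar T=K^{-1}\sum_iT_{\xi_i}$. By (F3),

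$$
\mathbb E\|\bar T-\mathbb ET_\xi\|_{\rm op}\le C\sqrt{t_2e^{t_1}/K}\le e^{-k/10}/3.
$$

By Markov's inequality and Lemma 8, some realization has both $\|\bar T-\mathbb ET_\xi\|_{\rm op}\le e^{-k/10}$ and $K^{-1}\sum_i\mathbb P[\mathcal E^c\mid\xi=\xi_i]\le12\zeta$. Fix it.

For an integral operator $T$, let $T[\Phi]$ be the integral of its kernel times $\Phi$ against $\mu_U\otimes\mu_V$. Expanding in an orthonormal basis and applying Cauchy–Schwarz gives $|T[\Phi]|\le e^{t/2}\|T\|_{\rm op}$. Let $\mu$ be the law of $(U,V)$ for Gaussian $\xi$. Since $0\le\Phi\le1$,

$$
\mathbb E_{\mu_1}\Phi\ge\bar T[\Phi]\ge(\mathbb ET_\xi)[\Phi]-e^{t/2-k/10}\ge\mathbb E_\mu\Phi-2\zeta-e^{t/2-k/10}.
$$

In part (a), $\mu=\mu_0$ and the proof is complete.

In part (b), $\mu_0$ and $\mu$ have equal marginals and coordinate correlations $\varrho=(1+1/r)^{-1/2}$ and $\varrho\sqrt{1-\tau}$. By Mehler's formula, their operators are diagonal in the Hermite bases, and the entries of degree $j$ are the $j$th powers of these correlations. The norm of their difference is

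$$
\sup_{j\ge0}\varrho^j\big(1-(1-\tau)^{j/2}\big)\le\sup_{j\ge0}e^{-j/(4r)}j\tau\le2\rho.
$$

Hence $\mathbb E_\mu\Phi\ge\mathbb E_{\mu_0}\Phi-2\rho e^{t/2}$. $\square$

Let $\mathcal H$ consist of all the hypotheses $h_{l,\xi_i}$, over all blocks, both parts, and all admissible $m$. The domain is the same for all of them. By (5),

$$
|\mathcal H|\le2m^*\,(d/\varepsilon^2)\,2^{k/2}\le2^k.
$$

The class depends neither on the detector nor on $|I|$.

### D.5. Bounding the summary

Fix a $b$-bit detector that is correct in the sense of the part under consideration. Let $\omega$ consist of its seed, the cell sequence and $\theta^\circ$. The summary $M$ is generated from $(\theta,\omega)$ and fresh randomness. The test window is generated from $(V,\omega)$ and other fresh randomness. So the conditional probability of no alarm is a function $S(M,V,\omega)\in[0,1]$.

Under $\mathbb P_0$, the chain rule for mutual information gives

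$$
\sum_{l=1}^L\mathsf I(M;U_l\mid U_{<l},V,\omega)=\mathsf I(M;\theta\mid V,\omega)\le b.
$$

Choose a block $l$ whose term is at most $b/L$. Let $\mathbb P_1$ be the experiment of Lemma 9 for this block.

*The detector must raise an alarm under $\mathbb P_1$.* In part (a), condition on $\xi$, on $\theta'$ and on the test window. These determine whether $\mathcal E$ holds. The training window remains i.i.d. from $P_{\theta'}$, the test distributions are point masses, and the seed remains independent. On $\mathcal E$, this stream satisfies $\mathcal H_1$.

In part (b) we have $m\ge B\ln B$, so some cell is crowded with probability at most $B(e\zeta)^r\le\zeta$. The stream can be coupled to one with i.i.d. windows from $P_\theta$ and $P_{\theta^+}$, so that the two coincide when no cell is crowded. On $\mathcal E$, the latter stream satisfies $\mathcal H_1$. In both parts,

$$
\mathbb P_1[\text{no alarm}]\le1/3+13\zeta. \tag{8}
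$$

*A short summary does not allow this.* Let $O=(\omega,U_{<l},(V_{l'})_{l'\ne l})$. In both experiments, $O$ has the same law and is independent of $(U_l,V_l)$. Because the blocks are independent, the law of $M$ given $(O,U_l=u,V_l=v)$ does not depend on $v$ and is the same in both experiments. Call it $p(\cdot\mid O,u)$. Let $q(\cdot\mid O,v)$ be the law of $M$ given $(O,V_l=v)$ under $\mathbb P_0$. By the choice of $l$,

$$
\mathbb E_0\,\mathrm{KL}\big(p(\cdot\mid O,U_l)\,\|\,q(\cdot\mid O,V_l)\big)\le b/L.
$$

For $t>0$ define

$$
\Phi_O(u,v)=\sum_{M\in\{0,1\}^b}\min\{p(M\mid O,u),\,e^tq(M\mid O,v)\}\;S(M,V,\omega),
$$

where $(V,\omega)$ is determined by $(O,v)$. This function is $t$-factored. To see this, work in $L^2(\{0,1\}^b\times(0,\infty))$ and take

$$
\psi(u)(M,s)=1[s<p(M\mid O,u)],\qquad \psi'(v)(M,s)=1[s<e^tq(M\mid O,v)]\,S(M,V,\omega).
$$

Replacing the minimum by its first argument gives the conditional probability of no alarm. Hence $\mathbb P_1[\text{no alarm}]\ge\mathbb E_1\Phi_O$. Under $\mathbb P_0$, the minimum loses at most the probability that $p>e^tq$. So (F1) and (6) give

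$$
\mathbb E_0\Phi_O\ge\frac23-\frac{b/L+1}t.
$$

Apply Lemma 9 for each value of $O$, and compare with (8). We obtain

$$
\frac{b/L+1}t\ge\frac13-15\zeta-e^{t/2}\sigma.
$$

Take $t=k/10$ in part (a) and $t=10$ in part (b). In both cases $e^{t/2}\sigma\le0.05$, so the right side exceeds $0.2$. Therefore $b\ge L(k/50-1)$ in part (a), and $b\ge L$ in part (b). Since $L\ge cm^*/m$ by (5), the theorem follows. $\blacksquare$
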